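# Spectral Identifiability under Compression: Separating Filters, Pruning Margins, and a Sharp Hyperbolic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal world models are known to recover independent factors when the factor spectra are disjoint, the latent space is as large as the state space, and the prediction loss is zero. A model with a bottleneck cannot reach zero loss. We determine how much spectral separation restores exact identifiability in this regime. For a stable system of dimension $D$, the threshold is a hyperbolic distance of $4\log D+O(1)$ between the poles of different factors. Above it, every minimizer of the all-lag prediction loss, at every width up to $D$, assigns each latent coordinate to exactly one factor. Below it, there are systems for which every minimizer mixes the factors. The upper bound combines two results. The first is a dimension-free criterion under which a stationary point with nonzero loss is exactly aligned. The second shows that an optimal model lies far from every narrower model. The criterion also gives linear stability under estimation error and incomplete training, and the identifiability theorem extends to arbitrary nonlinear encoders of independent finite Markov chains.

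## 1 Introduction

Mai et al. [2026] ask when jointly trained diagonal latent dynamics recover the independent factors of a system. They prove that disjoint factor spectra suffice at zero loss with a square encoder and decoder. They also point out that their argument cannot cover compression. Their approximate theorem assumes that the learned poles are already localized and that the decoder $C$ nearly inverts the encoder $E$. With latent width $m$ below the state dimension $D$, however, one always has $\|CE-I\|_{\rm op}\ge1$.

Compression changes the question. The factors now compete for latent coordinates, and a model may lower its loss by sharing coordinates between them. We ask when prediction alone still forces the factors apart.

Consider $s_{t+1}=As_t+\xi_t$, with stable $A=\bigoplus_kA_k$ and state covariance $\Sigma=\bigoplus_k\Sigma_k$. The systematic error of a width-$m$ model, summed over all lags, is
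$$\mathcal L=\sum_{h\ge0}\big\|(C\Lambda^hE-A^h)\Sigma^{1/2}\big\|_F^2. \tag{1}$$
Let $\Delta$ be the least hyperbolic distance in the unit disk between poles of different factors. Theorem 3 shows that
$$\Delta\ge4\log D+26$$
makes every minimizer of (1) exactly factor-aligned, at every width $m\le D$. It makes no assumption on the size of the loss, the conditioning of $A$ or $\Sigma$, or the learned poles. Theorem 4 shows that $\Delta\ge4\log D-O(1)$ does not suffice, even for two factors, simple spectrum, $\Sigma=I$ and $m=3$.

A direct perturbation argument would bound the mixing by a multiple of the residual, which does not vanish under compression. We instead bound the mixing by a small multiple of itself, forcing it to be zero. Theorem 1 does this for any stationary point that is sufficiently far from narrower models. Theorem 2 proves that minimizers have the required distance.

## 2 Related Work

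**Identifiability of world models.** Separating sources by their temporal spectra goes back at least to second-order blind identification [Belouchrani et al., 1997]. Recent work recovers latent states up to rotation from joint-embedding objectives [Klindt et al., 2026] and treats controlled systems [Zhang et al., 2026]. These results aim to recover the whole latent state. The closest work is Theorems 3–4 of Mai et al. [2026], from which we take the idea of applying one separating function to both the true and learned dynamics.

**Modularity and superposition.** Linear autoencoders select principal subspaces [Baldi and Hornik, 1989], whereas nonlinear readouts can make superposition optimal [Elhage et al., 2022]. Dorrell et al. [2024] characterize modularity under nonnegativity and energy penalties, assuming perfect reconstruction. Our models are linear, unregularized and lossy.

**Optimal model reduction.** Minimizing (1) is an $H^2$ model-reduction problem [Antoulas, 2005]. Its stationary points are described by tangential interpolation [Gugercin et al., 2008, Van Dooren et al., 2008]. Those conditions also admit points that mix decoupled subsystems, as Section 4 shows. We know of no earlier separation threshold for an optimal reduction to preserve a direct sum.

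**Function-theoretic tools.** We use theorems of Adamyan, Arov and Krein [1971], Sarason [1967], and Bonsall [1984], the last in the form given by Treil [2012]. Lemma 1 is in the spirit of the weighted Hankel approximation of Treil and Volberg [1994]. Lemma 2 is a matrix version of the Bernstein-type inequality of Pekarskii [1984], proved through an area integral as in Dyn'kin [2000]. Testing observation operators on reproducing kernels follows Jacob and Partington [2001], and greedy selection of Blaschke factors follows Qian and Wang [2011].

## 3 Theoretical Framework

We treat stationary points first, then minimizers, and then the two sides of the threshold. Complete proofs are in Appendix A.

### 3.1 Definitions

Matrices are complex, logarithms are natural, and *stable* means spectral radius below one. For a matrix sequence $Y=(Y_h)_{h\ge0}$, write $\|Y\|^2=\sum_h\|Y_h\|_F^2$ and $Y(z)=\sum_hY_hz^h$.

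**Definition 1 (Models and responses).** A model of width $m$ is a triple $(C,F,E)$ with $F\in\mathbb C^{m\times m}$ stable. With $F$ understood, write $[C',E']:=(C'F^hE')_{h\ge0}$. The model's *response* is $\hat G=[C,E]$. The *order* $\operatorname{ord}Y$ is the least width of a model with response $Y$. For a target $G$, the residual is $R=G-\hat G$, the loss is $\mathcal L=\|R\|^2$, and $\mathcal L_m(G)$ is the least loss at width $m$.

Diagonalizable matrices are dense, so a minimizer among diagonal models is also a minimizer among all models.

**Assumption 1 (Stable factored target).** The target is $G_h=OA^hB$, where $A\in\mathbb C^{D\times D}$ is stable and $O,A,B$ are block diagonal with $K\ge2$ conforming blocks. The projector onto block $k$ is written $\Pi_k$ in the input, state and output spaces.

Loss (1) is the case $O=I$, $B=\Sigma^{1/2}\succ0$, with $\Sigma^{1/2}$ absorbed into $E$. In that case $\operatorname{ord}G=D$. Geometrically discounted lags are covered by rescaling $A$ and $F$.

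**Definition 2 (Factor alignment).** A model is *factor-aligned* if there are complementary spectral projectors $P_1,\dots,P_K$ of $F$, some possibly zero, with $P_kE=E\Pi_k$ and $CP_k=\Pi_kC$.

For diagonal $F$, this says that each latent coordinate reads from one factor and writes to the same factor.

**Definition 3 (Pruning margin and stationarity defect).** The *pruning margin* is the distance from the response to all narrower models, $\mu:=\mathcal L_{m-1}(\hat G)^{1/2}$. The *stationarity defect* $\varepsilon$ is the least number such that $|\langle R,Y\rangle|\le\varepsilon\|Y\|$ whenever $Y=[C,E']$ or $Y=[C',E]$ has the same shape as $G$.

Thus $\varepsilon^2$ is the largest decrease in loss available by refitting only the encoder or only the decoder. It vanishes at every stationary point.

**Definition 4 (Separating filter and hyperbolic gap).** A *separating filter* for factor $k$ is a bounded analytic function $f$ on the unit disk with $f(A)=2\Pi_k-I$. The hyperbolic distance $d$ is given by
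$$\frac1{\cosh(d(\lambda,\lambda')/2)}=\kappa(\lambda,\lambda'):=\frac{\sqrt{(1-|\lambda|^2)(1-|\lambda'|^2)}}{|1-\lambda\overline{\lambda'}|}.$$
The *gap* $\Delta$ is the minimum of $d(\lambda,\lambda')$ over eigenvalues of different blocks of $A$.

The number $\kappa$ is the cosine of the angle between the memory kernels $(\lambda^h)_h$ and $(\lambda'^h)_h$. It satisfies $e^{-d/2}\le\kappa\le2e^{-d/2}$.

### 3.2 Exact Alignment at Nonzero Loss

**Theorem 1 (Dimension-free alignment criterion).** *Under Assumption 1, let $f$ be a separating filter for factor $k$ with $\sup|f|\le\beta$, and put $\Pi=\Pi_k$. Suppose a model has $\mu>0$ and*
$$\mu\ \ge\ 8\beta^2\Big(\sqrt{(\beta^4-1)\mathcal L}+2\varepsilon\Big). \tag{2}$$
*Then $F$ has a spectral projector $P$ for which the cross-factor weights*
$$E_-:=PE(I-\Pi)+(I-P)E\Pi,\qquad C_-:=\Pi C(I-P)+(I-\Pi)CP$$
*satisfy*
$$\max\{\|[C,E_-]\|,\ \|[C_-,E]\|\}\le4\beta^2\varepsilon.$$
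*If $\varepsilon=0$, then $PE=E\Pi$ and $CP=\Pi C$.*

*Proof sketch.* Filtering the target in time by $f$ flips the sign of every factor except $k$. Stationarity then forces $f(F)$ to be close to an involution, which defines $P$. Cross-factor weights incur a quadratic cost by predicting interactions that do not exist. Their benefit is also quadratic, and (2) makes it the smaller term. □

**Contribution.** The loss appears in the hypothesis but not in the error bound, and localization of the learned poles is a conclusion. At zero loss, (2) is automatic. Since disjoint spectra admit a polynomial separating filter, this recovers the exact alignment theorem of Mai et al. [2026] for stable systems, without diagonalizability.

### 3.3 Optimal Models Are Hard to Prune

**Theorem 2 (Pruning margin of a minimizer).** *Let $G$ be any target with $1\le m\le\operatorname{ord}G\le D$. Every width-$m$ minimizer satisfies*
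$$\mu^2\ \ge\ \frac{\mathcal L_{m-1}(G)-\mathcal L_m(G)}{16e}\ \ge\ \frac{\mathcal L_{m-1}(G)}{384\,eD}\ >0.$$

*Proof sketch.* One added coordinate always removes at least a $1/(24D)$ fraction of the loss. This gives the second inequality. For the first, we switch off the weakest balanced coordinate along an analytic family of models. Optimality and Harnack's inequality bound the cost of removing it. We repeat this in every Möbius frame and combine the bounds through the reproducing kernel theorem for Hankel operators. □

The triangle inequality alone would give a margin $\mu^2$ of order $\mathcal L/D^2$. The improvement to $\mathcal L/D$ is what makes the next theorem sharp.

### 3.4 A Sharp Threshold for Identifiability

**Theorem 3 (Identifiability at every width).** *Under Assumption 1, suppose $\Delta\ge4\log D+26$. For every $1\le m\le\operatorname{ord}G$, every width-$m$ minimizer is factor-aligned. Consequently, if $G^{(k)}$ denotes block $k$ of $G$,*
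$$\mathcal L_m(G)=\min_{m_1+\dots+m_K=m}\ \sum_k\mathcal L_{m_k}(G^{(k)}).$$

*Proof sketch.* The gap makes the temporal subspaces of different factors nearly orthogonal. Sarason's theorem then provides a separating filter with $\beta-1=O(De^{-\Delta/2})$. Theorem 2 verifies (2). □

**Theorem 4 (Matching lower bound).** *There is an absolute constant $c$ with the following property. For every sufficiently large $D$, there is a stable $A=A_1\oplus A_2\in\mathbb C^{D\times D}$ with simple spectrum and $\Delta\ge4\log D-c$ such that no width-three minimizer of $\sum_{h\ge0}\|CF^hE-A^h\|_F^2$ has a block-diagonal response. In particular, no minimizer is factor-aligned.*

*Proof sketch.* We start from two identical three-state factors for which sharing coordinates is strictly better. We replace each response by a train of echoes whose first pulse is that response. The two trains have their poles on disjoint arcs, at distance $O(D^{-2})$ from the unit circle. A model of width three captures almost none of the later echoes, so it still prefers to share. □

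**Interpreting the threshold.** For oscillatory factors with memory time $T$ and frequency separation $\Delta\omega$, the condition reads $T\,\Delta\omega\gtrsim D^2$. For slowly decaying, nonoscillatory factors, it asks for a ratio of time scales of order $D^4$.

### 3.5 Supporting Consequences

**Proposition 1 (Estimated or weakly coupled dynamics).** *Let $G$ satisfy the hypotheses of Theorem 3. Let $\tilde G$ be any target with $1\le m\le\operatorname{ord}\tilde G\le D$ and*
$$\|\tilde G-G\|\le10^{-4}\sqrt{\mathcal L_{m-1}(\tilde G)/D}.$$
*For every width-$m$ minimizer for $\tilde G$ and every factor, the conclusion of Theorem 1 holds with bound $5\|\tilde G-G\|$.*

**Proposition 2 (Nonlinear encoders).** *Let $s_t$ consist of independent, stationary, irreducible and aperiodic Markov chains with $N_1,\dots,N_K$ states. Let $y_t$ stack a centered vector-valued observation of each chain. Suppose the nontrivial eigenvalues of different chains have gap at least $4\log D+26$, where $D=\sum_k(N_k-1)$. Minimize*
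$$\sum_{h\ge0}\mathbb E\big\|C\Lambda^h\mathcal E(s_t)-\mathbb E[y_{t+h}\mid s_t]\big\|^2$$
*over $C$, stable diagonal $\Lambda$, and all functions $\mathcal E$ into $\mathbb C^m$. If no narrower model attains zero loss, then at every minimizer each coordinate of $\mathcal E$ depends on only one chain.*

*Proof sketch.* A minimizer for $\tilde G$ has defect at most $\|\tilde G-G\|$ for $G$. For the Markov chains, an orthonormal expansion of $\mathcal E$ reduces the problem to Assumption 1. □

## 4 Illustrations and Results

Two small systems show what the hypotheses exclude. All values are computed in closed form.

For Theorem 1, take $A=\operatorname{diag}(r,-r)$, $O=I$ and $B=\sqrt{1-r^2}\,I$, with $0<r<1$. The model $F=0$, $C=(1,1)^\top/\sqrt2$, $E=\sqrt{1-r^2}\,C^\top$ is stationary and mixes the factors equally. It has $\mu^2=1-r^2$ and $\mathcal L=1+r^2$. The filter $f(z)=z/r$ has $\beta=1/r$.

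For Theorem 4, take the two three-state factors of Appendix A.5, which depend on a small parameter $\delta>0$.

**Table 1: Closed-form illustrations.**

| Result | Quantity | Value |
|---|---|---|
| Theorem 1 | $\mu\big/\big(\beta^2\sqrt{(\beta^4-1)\mathcal L}\big)$ at the mixed stationary point | $r^4/(1+r^2)$ |
| Theorem 4 | Energy captured by the best aligned model of width three | $3+\frac{12}{7}\delta+o(\delta)$ |
| Theorem 4 | Energy captured by an explicit mixed model of width three | $3+\frac{148}{85}\delta$ |

Letting $r\to1$ in the first row shows that the constant $8$ in (2) cannot be replaced by any number below $1/2$.

## 5 Discussion & Conclusion

### 5.1 Discussion

**Compositional generalization.** For an aligned model, the prediction error on factor $k$ depends only on the state of factor $k$. Above the threshold, a minimizer of (1) therefore has exactly the same risk under every recombination of the factor marginals, including strongly correlated ones.

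**Training.** Theorem 1 applies at any iterate of any optimizer, and it does not require stationarity in the poles. A model that is stationary for the first $H$ lags has $\varepsilon^2\le\sum_{h\ge H}\|R_h\|_F^2$. Whenever (2) holds, finite-horizon training thus gives alignment up to the omitted tail.

### 5.2 Limitations & Future Work

The threshold is a worst-case statement, and its additive constants are not optimized. The systems in Theorem 4 are far from normal, so a smaller gap may suffice for restricted classes, such as systems observed under their stationary covariance. Theorems 2–4 concern complex parameters and the infinite-lag loss. We do not prove that gradient descent reaches a point satisfying (2). Input-dependent poles are also outside the analysis.

### 5.3 Conclusion

Exact factor recovery survives compression once disjointness of the spectra is strengthened to a hyperbolic gap. Up to an additive constant, the necessary and sufficient gap for a guarantee over all systems is $4\log D$.

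## A Full Proofs

### A.1 Standard Facts and Two Lemmas

Identify square-summable sequences with the Hardy space $H^2$. Let $\mathbb P_+$ and $\mathbb P_-$ be the projections of $L^2(\mathbb T)$ onto $H^2$ and its orthogonal complement. Integrals over $\mathbb T$ use normalized arc length. The normalized reproducing kernel is $k_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$.

Let $S$ be the backward shift, $(SY)_h=Y_{h+1}$. For bounded analytic $f$, we have $\|f(S)\|\le\sup|f|$ and $f(S)[C',E']=[C',f(F)E']$. An *invariant subspace* means a finite-dimensional $S$-invariant subspace $\mathcal M$ of vector-valued $H^2$. Its orthogonal projector $P_{\mathcal M}$ acts on matrix sequences column by column.

We use the following published results.

- **(F1) Realization** [Antoulas, 2005]. The order of $Y\in H^2$ equals the rank of the block Hankel matrix $(Y_{i+j})$. It also equals the least dimension of an invariant subspace containing the columns of $Y$. A model of least width has positive definite Gramians $\sum F^{*h}C^*CF^h$ and $\sum F^hEE^*F^{*h}$, and a change of latent coordinates makes them equal. The eigenvalues of their product are the squared nonzero Hankel singular values.
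- **(F2) Blaschke–Potapov factorization** [Peller, 2003]. The $n$-dimensional invariant subspaces are exactly the spaces $\mathcal M=(\Theta H^2)^\perp$, where $\Theta$ is a product of $n$ factors $I+\big(\frac{z-a}{1-\bar az}-1\big)cc^*$ with $|a|<1$ and $\|c\|=1$. Moreover, $P_{\mathcal M}Y=\Theta\,\mathbb P_-(\Theta^*Y)$.
- **(F3) Hankel approximation** [Adamyan et al., 1971, Glover, 1984]. The Hankel operator $\Gamma$ of a model is within $\sigma_m(\Gamma)$, in operator norm, of a block Hankel operator of rank at most $m-1$.
- **(F4) Interpolation** [Sarason, 1967]. An operator $X$ on a scalar invariant subspace that commutes with $S$ is the restriction of some $f(S)$ with $\sup|f|=\|X\|$.
- **(F5) Reproducing kernel theorem** [Treil, 2012, Theorem 1.1]. If $\Gamma\phi=\mathbb P_-(\phi\,b)$, where $\phi\in H^2$ is scalar and $b\in L^2$ is vector-valued, then $\|\Gamma\|\le2\sqrt e\,\sup_a\|\Gamma k_a\|$.

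Minimizers exist, because neither Hankel rank nor loss can increase in a weak limit. By (F1),
$$\mathcal L_m(G)=\|G\|^2-\max_{\dim\mathcal M\le m}\|P_{\mathcal M}G\|^2. \tag{3}$$
Also, $\mu>0$ exactly when $\operatorname{ord}\hat G=m$.

**Lemma 1 (Product inequality).** *If $\mu>0$, then $\mu$ is the largest constant such that*
$$\mu\,\|[C',E']\|\le\|[C',E]\|\,\|[C,E']\|$$
*for all $C'$ with $m$ columns and all $E'$ with $m$ rows.*

*Proof.* Assume $[C',E']\ne0$, and take $t>\|[C,E']\|^2/\|[C',E']\|^2$ and $\eta>0$. Write $Q_X=\sum_hF^{*h}X^*XF^h$ and set $Q=tQ_{C'}+\eta Q_I\succ0$.

Since $F^*QF\preceq Q$, we also have $FQ^{-1}F^*\preceq Q^{-1}$. Put $W=(Q^{-1}-FQ^{-1}F^*)^{1/2}$. The model $(C,F,W)$ has Gramians $Q_C$ and $Q^{-1}$. Because $\operatorname{tr}E'^*(Q_C-Q)E'<0$, the matrix $Q^{-1}Q_C$ has an eigenvalue below one. Hence the Hankel operator $\Gamma$ of this model has $\sigma_m(\Gamma)<1$.

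By (F3), there is a Hankel operator $\Gamma'$ of rank at most $m-1$ with $\|\Gamma-\Gamma'\|\le1$. Its range $\mathcal M'$ is invariant. For $x\in\mathbb C^m$, the sequence $u_j=W^*F^{*j}Qx$ satisfies $\Gamma u=[C,x]$ and $\|u\|^2=x^*Qx$. Therefore $\operatorname{dist}([C,x],\mathcal M')^2\le x^*Qx$. Summing over the columns of $E$ gives
$$\mu^2\le t\|[C',E]\|^2+\eta\|[I,E]\|^2.$$
Letting $\eta$ and $t$ decrease to their limits proves the inequality.

For maximality, let $\mathcal M'=(\Theta H^2)^\perp$ attain $\mathcal L_{m-1}(\hat G)$ in (3). Write $\Theta(z)=\sum_j\Theta_jz^j$ and put $C'=\sum_j\Theta_j^*CF^j$. Then $[C',x]=\mathbb P_+(\Theta^*[C,x])$, so $\|[C',E]\|=\mu$. Since $\dim\mathcal M'<m$, some nonzero $[C,x]$ is orthogonal to $\mathcal M'$. For this $x$ we have $\|[C',x]\|=\|[C,x]\|$, which gives equality. □

Define
$$M(Y):=\sup_{|a|<1}\sqrt{1-|a|^2}\,\|Y(a)\|_{\rm op}.$$
One-dimensional invariant subspaces are spanned by vectors $k_ac$. Thus $M(Y)^2$ is the most energy that a single latent coordinate can capture from $Y$.

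**Lemma 2 (Energy captured by $n$ coordinates).** *If $Y$ has finite order and $\mathcal M$ is an invariant subspace of dimension $n$, then $\|P_{\mathcal M}Y\|^2\le24n\,M(Y)^2$.*

*Proof.* Take $\Theta$ from (F2). By duality and Stokes' theorem, $\|P_{\mathcal M}Y\|$ is the supremum, over matrix polynomials $g$ with $\|g\|=1$, of
$$\Big|\frac1{2\pi i}\oint\operatorname{tr}(g\Theta^*Y)\,dz\Big|=\Big|\frac1\pi\int_{|z|<1}\operatorname{tr}(g\Theta'^*Y)\,dA\Big|\le M(Y)\,\mathcal I(g).$$
Here $dA$ is area measure, $u=1-|z|^2$, and
$$\mathcal I(g):=\frac1\pi\int_{|z|<1}u^{-2}\sum_i\big(u\,\sigma_i(\Theta')\big)\big(\sqrt u\,\sigma_i(g)\big)\,dA.$$

The Schwarz–Pick lemma gives $u\,\sigma_i(\Theta')\le1$. For $0\le x\le1$ and $y\ge0$, maximizing over $x$ shows that $xy\le\varphi(x)+\psi(y)$, where
$$\varphi(x)=\begin{cases}\frac23x^{3/2},&x\le1,\\ \frac23+\log x,&x>1,\end{cases}\qquad
\psi(y)=\begin{cases}\frac13y^3,&y\le1,\\ y-\frac23,&y>1.\end{cases}$$

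Both functions vanish at zero and are increasing and convex in the logarithm of their argument. Each is therefore a positive mixture of the functions $\log^+(\cdot/t)$. For an analytic matrix function $X$, the function
$$\sum_i\log^+\big(\sigma_i(X)/t\big)=\max_{j\ge0}\big(\log\|{\wedge^j}X\|_{\rm op}-j\log t\big)$$
is subharmonic. Consequently, with $u$ held fixed, the means of $\sum_i\varphi(u\sigma_i(\Theta'))$ and $\sum_i\psi(\sqrt u\,\sigma_i(g))$ on any circle $|z|=r<1$ are at most their means on $\mathbb T$.

Now $dA/\pi=du\,d\theta/2\pi$, and
$$\int_0^\infty\varphi(ux)\frac{du}{u^2}=3x,\qquad\int_0^\infty\psi(\sqrt u\,y)\frac{du}{u^2}=2y^2.$$
The derivative of each factor of $\Theta$ has rank one, and its norm has mean one on $\mathbb T$. Hence $\int_{\mathbb T}\sum_i\sigma_i(\Theta')\le n$, and so $\mathcal I(g)\le3n+2\|g\|^2$ for every $g$. Replacing $g$ by $tg$ and optimizing over $t>0$ gives $\mathcal I(g)\le\sqrt{24n}\,\|g\|$. □

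### A.2 Proof of Theorem 1

Put $J=2\Pi-I$, so that $f(S)G=JG=GJ$ and $\beta\ge1$. Define
$$\delta:=\big(\sqrt{(\beta^4-1)\mathcal L}+2\varepsilon\big)/\mu\le1/(8\beta^2).$$
Let $V$ be the operator $Y\mapsto(f(S)Y)J$. It has norm at most $\beta$ and fixes $G$.

**Step 1: the model is nearly fixed.** Let $T\in\{V,V^2\}$ and $Z=\hat G-T\hat G$. Then $TR=R+Z$. Moreover, $Z$ has the form $[C,E']$, so $|\langle R,Z\rangle|\le\varepsilon\|Z\|$. Since $\|T\|\le\beta^2$, expanding squares gives
$$\|Z\|^2\le(\beta^4-1)\mathcal L+2\varepsilon\|Z\|,\qquad\|T^*R-R\|^2\le(\beta^4-1)\mathcal L+2\varepsilon\|Z\|.$$
It follows that
$$\|\hat G-T\hat G\|\le\delta\mu,\qquad\|T^*R-R\|\le\delta\mu. \tag{4}$$

**Step 2: a latent involution.** For a polynomial $X$ in $F$, let $\nu(X)$ be the least constant such that
$$\|[C,XE']\|\le\nu(X)\|[C,E']\|,\qquad\|[C'X,E]\|\le\nu(X)\|[C',E]\|$$
for all $C',E'$. This is a submultiplicative norm. Since $[C'X,E']=[C',XE']$, Lemma 1 gives $\nu(X)\le\|[C,XE]\|/\mu$.

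Let $\Phi=f(F)$. By (4) with $T=V^2$, we have $\|[C,(\Phi^2-I)E]\|\le\delta\mu$, and hence $\nu(\Phi^2-I)\le\delta$. The binomial series yields a square root $I+N$ of $\Phi^2$ that is a polynomial in $F$, with $\nu(N)\le1-\sqrt{1-\delta}\le\delta$. Because $N=(2I+N)^{-1}(\Phi^2-I)$,
$$\|[C,NE]\|\le\delta\mu. \tag{5}$$
Set $\hat J=\Phi(I+N)^{-1}$. Then $\hat J^2=I$. Thus $P=(I+\hat J)/2$ is an idempotent polynomial in $F$, that is, a spectral projector.

**Step 3: parity.** Define
$$E_\pm=(E\pm\hat JEJ)/2,\qquad C_\pm=(C\pm JC\hat J)/2.$$
The matrices $E_-,C_-$ are those in the theorem. Call a sequence *even* if $JYJ=Y$ and *odd* if $JYJ=-Y$. Even and odd sequences are orthogonal, and $G$ is even. For any polynomial $X$ in $F$, the sequence $[C_a,XE_b]$ is even when the signs $a,b$ agree and odd otherwise. In addition,
$$V[C',XE_\pm]=\pm[C',X(I+N)E_\pm]. \tag{6}$$

Put $x=\|[C,E_-]\|$ and $y=\|[C_-,E]\|$. Transposing the target and the model preserves the hypotheses and exchanges $x$ with $y$. We may therefore assume $y\le x$.

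By (6), $\hat G-V\hat G=2[C,(I+N)E_-]-[C,NE]$. Equations (4) and (5) now give $(1-\delta)x\le\delta\mu$, so $x\le\mu/7$. Lemma 1 gives $\|[C_-,E_-]\|\le xy/\mu\le x/7$. By parity, $\|[C_+,E_-]\|\ge\frac{\sqrt{48}}7x$.

**Step 4: the cost of mixing.** The odd part of $\hat G$ is $\Omega=[C_+,E_-]+[C_-,E_+]$. By (6),
$$(I-V)\Omega=2[C_+,E_-]+[C_+,NE_-]-[C_-,NE_+].$$
The last two brackets are the odd parts of $[C,NE_-]$ and $[C_-N,E]$. Each therefore has norm at most $\delta x$. Since $\|I-V\|\le2\beta$,
$$2\beta\|\Omega\|\ge\Big(\frac{2\sqrt{48}}7-\frac14\Big)x\ge\frac53x. \tag{7}$$

**Step 5: the benefit of mixing.** Since $G$ is even, $\|\Omega\|^2=-\langle R,\Omega\rangle$. We also have
$$\Omega=[C,E_-]+[C_-,E]-2(I-V)Z_0,\qquad Z_0:=[C_-,(2I+N)^{-1}E_-].$$
Lemma 1 gives $\|Z_0\|\le xy/((2-\delta)\mu)$. Using the definition of $\varepsilon$ and the second bound in (4),
$$\|\Omega\|^2\le\varepsilon(x+y)+2\delta\mu\|Z_0\|\le2\varepsilon x+\frac{2x^2}{15\beta^2}.$$
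Combining this with (7) yields $\big(\frac{25}{36}-\frac2{15}\big)x^2\le2\beta^2\varepsilon x$. Hence $x\le4\beta^2\varepsilon$.

If $\varepsilon=0$, then $x=y=0$. Both Gramians are positive definite, so $E_-=0$ and $C_-=0$. □

### A.3 Proof of Theorem 2

Write $\mathcal L_j=\mathcal L_j(G)$ and $\tau=\mathcal L_{m-1}-\mathcal L_m$. We have $\mathcal L_{m-1}>0$, because the minimum is attained and $\operatorname{ord}G\ge m$.

**Step 1: adding a coordinate.** Let $(\Theta H^2)^\perp$ attain $\mathcal L_{m-1}$, and put $G'=\mathbb P_+(\Theta^*G)$. Then $\|G'\|^2=\mathcal L_{m-1}$. The map $\mathbb P_+\Theta^*$ commutes with $S$, so $\operatorname{ord}G'\le D$. Lemma 2 gives $M(G')^2\ge\mathcal L_{m-1}/(24D)$.

Let $\Theta_1$ be a single factor that captures $M(G')^2$ from $G'$. The product $\Theta\Theta_1$ has loss $\|\mathbb P_+(\Theta_1^*G')\|^2=\mathcal L_{m-1}-M(G')^2$. Hence $\tau\ge\mathcal L_{m-1}/(24D)$. In particular, every width-$m$ minimizer has order $m$.

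**Step 2: removing a coordinate.** Fix a minimizer, in coordinates where both Gramians equal $Q$. Let $\sigma$ be the least eigenvalue of $Q$, with unit eigenvector $v$. Put $T_t=I-(1-t)vv^*$, and let $\hat G_t$ be the response of $(C,T_tF,T_tE)$.

For $|t|<1$, both $F$ and $T_t$ are contractions in the norm defined by $Q$. The map $T_t$ preserves this norm only on vectors that it fixes. A unimodular eigenvalue of $T_tF$ would therefore be an eigenvalue of $F$, so $T_tF$ is stable. At $t=0$ the latent state stays in $v^\perp$, so $\operatorname{ord}\hat G_0\le m-1$.

Define
$$\alpha=C(I-zF)^{-1}v,\qquad\gamma=v^*(I-zF)^{-1}E,\qquad\mathcal H=2v^*(I-zF)^{-1}v-1.$$
The rank-one resolvent formula gives
$$\hat G-\hat G_t=\frac{2\alpha\gamma}{\mathcal H+\zeta},\qquad\zeta=\frac{1+t}{1-t}.$$
The Gramian equations $C^*C=Q-F^*QF$ and $EE^*=Q-FQF^*$ give
$$\|\alpha(z)\|^2=\|\gamma(z)\|^2=\sigma\operatorname{Re}\mathcal H(z)\qquad(|z|=1).$$
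The models are also stable for all complex $t$ near $1$, and the derivative of $\hat G_t$ at $t=1$ is $\alpha\gamma$. Optimality therefore gives $\langle\alpha\gamma,R\rangle=0$.

On the half-plane $\operatorname{Re}\zeta>0$, consider the analytic function
$$U(\zeta)=4\int_{\mathbb T}\frac{\sigma^2\operatorname{Re}\mathcal H+\operatorname{tr}(R^*\alpha\gamma)}{\mathcal H+\zeta}.$$
Since $\operatorname{Re}(\mathcal H+\zeta)\ge\operatorname{Re}\mathcal H\ge0$ on $\mathbb T$,
$$\operatorname{Re}U(\zeta)\ge\|\hat G-\hat G_t\|^2+2\operatorname{Re}\langle\hat G-\hat G_t,R\rangle=\|G-\hat G_t\|^2-\mathcal L_m\ge0.$$
At $\zeta=1$, which is $t=0$, this gives $\operatorname{Re}U(1)\ge\tau$.

Harnack's inequality gives $\operatorname{Re}U(1)\le\zeta\operatorname{Re}U(\zeta)$ for real $\zeta\ge1$. As $\zeta\to\infty$, the right side tends to $4\sigma^2$, because $\mathcal H(0)=1$ and $\langle\alpha\gamma,R\rangle=0$. Thus $\tau\le4\sigma^2$. Since $Q\succeq\sigma I$, every row $c$ and column $x$ satisfy
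$$\tfrac12\sqrt\tau\,|cx|\le\|[c,E]\|\,\|[C,x]\|. \tag{8}$$
This statement does not depend on the latent coordinates.

**Step 3: Möbius invariance.** For $|a|<1$, the operator
$$(\mathcal U_aY)(z)=\frac{\sqrt{1-|a|^2}}{1+\bar az}\,Y\Big(\frac{z+a}{1+\bar az}\Big)$$
is unitary, with inverse $\mathcal U_{-a}$. It sends the response of $(C',F,E')$ to that of $(C',F_a,K_aE')$, where
$$F_a=(I-aF)^{-1}(F-\bar aI),\qquad K_a=\sqrt{1-|a|^2}\,(I-aF)^{-1}.$$
It therefore preserves order, minimizers and $\tau$. Apply (8) to the minimizer $(C,F_a,K_aE)$ for $\mathcal U_aG$, with column $K_ax$. Since $cK_ax=\langle[c,x],k_a\rangle$, we obtain
$$\tfrac12\sqrt\tau\,|\langle[c,x],k_a\rangle|\le\|[c,E]\|\,\|[C,x]\|. \tag{9}$$

**Step 4: from kernels to norms.** Write $\mathcal M=\{[C,x]:x\in\mathbb C^m\}=(\Theta H^2)^\perp$. For a fixed row $c$, define $X:\mathcal M\to H^2$ by $X[C,x]=[c,x]$. This map commutes with $S$. With $\xi=X^*1$, it follows that $X^*\phi=P_{\mathcal M}(\phi\xi)$, and hence $\|X^*\phi\|=\|\mathbb P_-(\phi\,\Theta^*\xi)\|$.

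By (9), $\|X^*k_a\|\le2\|[c,E]\|/\sqrt\tau$ for all $a$. Fact (F5) then gives
$$\|[c,x]\|\le4\sqrt{e/\tau}\;\|[c,E]\|\,\|[C,x]\|.$$
Square this inequality and sum over the rows $c$ of $C'$ and the columns $x$ of $E'$. The inequality of Lemma 1 then holds with constant $\sqrt{\tau/(16e)}$. Since $\mu$ is the largest such constant, $\mu^2\ge\tau/(16e)$. □

### A.4 Proof of Theorem 3

Fix $k$. Let $\chi$ be the characteristic polynomial of $A_k$, and let $\chi'$ be that of the direct sum of the other blocks. In scalar $H^2$, put $\mathcal X=\ker\chi(S)$, $\mathcal X'=\ker\chi'(S)$ and $\vartheta=\|P_{\mathcal X'}P_{\mathcal X}\|$.

By (F2), $\mathcal X$ has an orthonormal basis $b_ik_{\bar\lambda_i}$. Here the $\lambda_i$ are the eigenvalues of $A_k$ with multiplicity, and the $b_i$ are partial Blaschke products. Likewise, $\mathcal X'$ has an orthonormal basis $b'_jk_{\bar\lambda'_j}$. Multiplication by $b_i$ is an isometry that preserves $(\mathcal X')^\perp$, so $\|P_{\mathcal X'}(b_ik_{\bar\lambda_i})\|\le\|P_{\mathcal X'}k_{\bar\lambda_i}\|$. Using $|b'_j|\le1$,
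$$\vartheta^2\le\sum_i\|P_{\mathcal X'}k_{\bar\lambda_i}\|^2\le\sum_{i,j}\kappa(\lambda_i,\lambda'_j)^2\le\frac{D^2}4\cdot4e^{-\Delta}.$$
Thus $\vartheta\le e^{-13}/D$.

The operator on $\mathcal X+\mathcal X'$ that equals $I$ on $\mathcal X$ and $-I$ on $\mathcal X'$ commutes with $S$. Its squared norm is at most $\beta^2:=(1+\vartheta)/(1-\vartheta)$. By (F4), it is the restriction of some $f(S)$ with $\sup|f|\le\beta$. By Cayley–Hamilton, the entries of $(A_k^h)_h$ lie in $\mathcal X$, and those of the other blocks lie in $\mathcal X'$. Hence $f(A)=2\Pi_k-I$. Moreover,
$$8\beta^2\sqrt{\beta^4-1}=\frac{16(1+\vartheta)\sqrt\vartheta}{(1-\vartheta)^2}\le\frac{0.025}{\sqrt D}. \tag{10}$$

A minimizer has $\varepsilon=0$. Theorem 2 gives $\mu\ge0.03\sqrt{\mathcal L_{m-1}(G)/D}>0$, and $\mathcal L\le\mathcal L_{m-1}(G)$. Therefore (2) holds, and Theorem 1 supplies a spectral projector $P_k$ with $P_kE=E\Pi_k$ and $CP_k=\Pi_kC$.

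Do this for every $k$. The matrices $\sum_kP_k-I$ and $P_kP_l$, for $k\ne l$, annihilate every $F^hE$. The columns of these matrices $F^hE$ span $\mathbb C^m$, so the projectors are complementary. The formula for $\mathcal L_m(G)$ follows because both width and loss add over the blocks of an aligned model. □

### A.5 Proof of Theorem 4

For a target with two blocks, let $\mathcal V(G)$ be the maximum of $\|P_{\mathcal M}G\|^2$ over invariant subspaces of dimension at most three. Let $\mathcal V_{\rm al}(G)$ be the same maximum over subspaces $\mathcal M_1\oplus\mathcal M_2$ that respect the blocks. Put
$$\operatorname{adv}(G)=\sqrt{\mathcal V(G)}-\sqrt{\mathcal V_{\rm al}(G)}.$$
Order is additive over direct sums. By (3), if $\operatorname{adv}(G)>0$, then no width-three minimizer has a block-diagonal response. The triangle inequality and Lemma 2 give
$$|\operatorname{adv}(G)-\operatorname{adv}(G')|\le2\min\big\{\|G-G'\|,\ \sqrt{72}\,M(G-G')\big\}. \tag{11}$$

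**Step 1: a seed.** The functions
$$u_l(z)=\frac{\sqrt{63}}8\,\frac{z^l}{1-z^3/8},\qquad l=0,1,2,$$
are orthonormal. They satisfy $Su_2=u_1$, $Su_1=u_0$ and $Su_0=u_2/8$. Let $\mathcal X$ be their span.

The eigenvectors of $S|_{\mathcal X}$ are $u_0+\lambda u_1+\lambda^2u_2$, and those of its adjoint are $\lambda^2u_0+\lambda u_1+u_2$, where $\lambda^3=1/8$. Hence every invariant $\mathcal M\subseteq\mathcal X$ of dimension $j$ has $\|P_{\mathcal M}u_0\|^2=c_j$, with
$$(c_0,c_1,c_2,c_3)=\big(0,\tfrac{16}{21},\tfrac{20}{21},1\big).$$

Take the row $g=(\sqrt{1+\delta}\,u_0,u_1,u_2)$. For any scalar invariant subspace,
$$\|P_{\mathcal M}g\|^2=\operatorname{tr}(P_{\mathcal M}P_{\mathcal X})+\delta\|P_{\mathcal M}u_0\|^2.$$
A maximizing subspace of dimension $j\le3$ has value at least $j$. It therefore satisfies $\|(I-P_{\mathcal X})P_{\mathcal M}\|_F^2\le\delta$. Along any sequence $\delta\to0$, a subsequence of these projectors converges in norm to the projector onto a $j$-dimensional subspace of $\mathcal X$, which is again invariant. So the maximum is $j+c_j\delta+o(\delta)$, and
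$$\mathcal V_{\rm al}(g\oplus g)=3+\tfrac{12}7\delta+o(\delta).$$

On the other hand, the orthogonal vectors $(u_2,2u_1)^\top$, $(u_1,2u_0)^\top$ and $(4u_0,u_2)^\top$ span an invariant subspace. It captures $3+(\frac45+\frac{16}{17})\delta=3+\frac{148}{85}\delta$. Since $\frac{148}{85}>\frac{12}7$, we can fix $\delta$ with $\operatorname{adv}(g\oplus g)>0$.

The operators $\mathcal U_a$ of Appendix A.3 preserve this advantage, and $(\mathcal U_ag)(0)\to0$ as $a\to1$. Apply $\mathcal U_a$ with $a$ close to one, then delete the constant coefficient and a sufficiently distant tail. By (11), we obtain a polynomial row, again called $g$, with $g(0)=0$ and $\operatorname{adv}(g\oplus g)>0$.

**Step 2: echoes.** For integers $q>\deg g$ and $n\ge2$, put $\rho=1-n^{-2}$ and
$$g_\pm(z)=g(z)\Psi_\pm(z^q),\qquad\Psi_\pm(w)=\frac1n\sum_{j=1}^n\frac1{1\mp\rho e^{ij/n}w}.$$
For $w=z^q$ in the unit disk, we have $(1-|z|^2)|w|^2\le(1-|w|^2)/q$ and $1-|w|^2\le2|1\mp\rho e^{ij/n}w|$. Therefore
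$$\sqrt{1-|z|^2}\,|\Psi_\pm(w)-1|\le\sqrt{\frac2q}\cdot\frac1n\sum_{j=1}^n|1\mp\rho e^{ij/n}w|^{-1/2}.$$

Each summand is at most $n$. For $w\ne0$, the arguments of the points $\pm\rho e^{ij/n}w$ are $1/n$-separated. Also, $|1-re^{i\theta}|\ge|\theta|/\pi$ for $r\ge0$ and $|\theta|\le\pi$. Treating the nearest argument on each side of zero separately, the average is at most
$$\frac2n\Big(n+\sum_{j=1}^n\sqrt{\pi n/j}\Big)\le2+4\sqrt\pi<10.$$
Thus $M(g_\pm-g)\le15\,q^{-1/2}\sup_{|z|\le1}\|g(z)\|$, uniformly in $n$. By (11), we can fix an absolute constant $q$ such that $\operatorname{adv}(g_+\oplus g_-)>0$ for every $n$.

**Step 3: the gap.** The rational rows $g_\pm$ vanish at infinity and have simple poles. Their minimal realizations therefore have at most $qn$ states and distinct eigenvalues. Each eigenvalue satisfies
$$\lambda^q=\pm\rho e^{i\theta}\quad\text{for some }\theta\in[0,1]. \tag{12}$$
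Suppose $\lambda$ and $\lambda'$ satisfy (12) with opposite signs. Then $1-|\lambda|^2$ and $1-|\lambda'|^2$ are at most $2/n^2$. The number $(\lambda\overline{\lambda'})^q$ has negative real part, so
$$|1-\lambda\overline{\lambda'}|\ge|1-(\lambda\overline{\lambda'})^q|/q\ge1/q.$$
Hence $e^{-d(\lambda,\lambda')/2}\le\kappa(\lambda,\lambda')\le2q/n^2$. Given $D\ge4q$, take $n=\lfloor D/(2q)\rfloor\ge D/(4q)$. Then
$$d(\lambda,\lambda')\ge4\log D-6\log(4q).$$

**Step 4: a fully observed system.** The advantage is unchanged by unitary changes of input coordinates within a block, and by inserting or deleting zero rows and columns. We may therefore take minimal realizations $(c_\pm,T_\pm,B_\pm)$ of $g_\pm$ with $B_\pm$ injective.

Since $c_\pm B_\pm=g_\pm(0)=0$, there are state coordinates, grouped into three blocks, in which $c_\pm=(1,0,0)$ and $B_\pm=(0,0,I)^\top$. Set
$$A_\pm=W_LT_\pm W_L^{-1},\qquad W_L=\operatorname{diag}(L,I,L^{-1}I).$$
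The upper right block of the sequence $(A_\pm^h)_h$ is $L^2g_\pm$. Every other block has norm $O(L)$.

Let $A_2=A_-$. Obtain $A_1$ from $A_+$ by appending decoupled scalar modes until the total dimension is $D$. Choose their eigenvalues to be new, distinct, and of the form (12) with the plus sign. With $A=A_1\oplus A_2$, the sequence $L^{-2}(A^h)_h$ converges in norm, as $L\to\infty$, to $g_+\oplus g_-$ padded with zeros. By (11), its advantage is positive for large $L$. Rescaling preserves this sign, and the spectrum does not depend on $L$. The theorem follows with $c=6\log(4q)$. □

### A.6 Proof of Proposition 1

Put $\eta=\|\tilde G-G\|$ and $b=\sqrt{\mathcal L_{m-1}(\tilde G)/D}$, so that $\eta\le10^{-4}b$. Theorem 2, applied to $\tilde G$, gives $\mu\ge0.03\,b$.

The residual for $\tilde G$ is orthogonal to all $[C,E']$ and $[C',E]$. Relative to $G$, the model therefore has $\varepsilon\le\eta$ and $\sqrt{\mathcal L}\le\sqrt D\,b+\eta$. With the filter of Appendix A.4, inequality (10) bounds the right side of (2) by
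$$0.025(b+\eta)+16\beta^2\eta<0.03\,b.$$
Theorem 1 applies, and $4\beta^2\varepsilon\le5\eta$. □

### A.7 Proof of Proposition 2

By independence, centered functions of different chains are orthogonal under the joint stationary law. Choose an orthonormal basis of the centered functions of each chain. Complete their union to an orthonormal basis of all functions of the joint state, written as a column $\phi(s)$.

Every encoder has the form $\mathcal E=E\phi$, and $\mathbb E[y_{t+h}\mid s_t]=G_h\phi(s_t)$ for some matrices $G_h$. The risk is then $\|G-[C,E]\|^2$.

On the single-chain basis functions, $G_h=\bigoplus_kO_kA_k^h$. Here $A_k$ represents the transition operator of chain $k$ on centered functions, and it is stable. All remaining columns of $G$ vanish.

At a minimizer, the corresponding columns of $[C,E]$ also vanish, since otherwise setting those columns of $E$ to zero would reduce the loss. By Theorem 2 the model has order $m$, so those columns of $E$ are zero. Theorem 3 applies to the other columns. It shows that each row of $E$ is supported on the basis functions of one chain. □
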